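# Convex Neural Codes on Mazes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *maze* is a finite connected metric graph. We study the problem of reconstructing place fields on a maze from their neural code, in both the sensor-sparse and the sensor-dense regime. For every fixed underlying graph, we give a polynomial-time algorithm that takes rational edge lengths and a code, decides whether the code is realized by open geodesically convex sets, and constructs a realization. If the open fields are only required to be connected, the problem is polynomial when the graph has at most one cycle and NP-complete otherwise. The degrees of the polynomials depend on the graph.

## 1. Introduction

### 1.1. Motivation

A place cell fires while an animal is in a certain region, its place field. The sets of cells that fire together form a neural code, and a basic question is which codes come from convex fields [9]. In Euclidean space this is NP-hard to decide [12], and even its decidability in the plane is a nontrivial theorem [6].

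Rosen and Zhang [16] took up the question in dimension $1$. Using PQ-trees [3] and PC-trees [11], they reconstructed codes on a line in two sampling regimes, and on a circle in one of them. They left the other circular case open.

The line and the circle are only the simplest one-dimensional environments. Place cells are also recorded on T-mazes, radial mazes and figure-eight tracks. On these, one must decide which corridor each codeword belongs to, and convexity can depend on the lengths of the corridors. We determine the complexity of reconstruction for every shape of maze.

**Example 1.1.** The code $\{1,12,2\}$ is realized on a segment by two overlapping intervals. It is also realized on a circle, by two proper arcs that cover it. Such arcs overlap in two separate places, so they cannot both be geodesically convex.

### 1.2. Mathematical Setup

Fix a finite connected graph $H$ with at least one edge. Loops and parallel edges are allowed. Put
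$$\beta=|E(H)|-|V(H)|+1.$$
Positive rational edge lengths $\ell_e$ turn $H$ into a metric space $X$, the maze. A subset of $X$ is *convex* if it contains every shortest path between any two of its points.

*Fields* are open, possibly empty, sets $U_1,\dots,U_k\subseteq X$. The *codeword* of $p\in X$ is $\{i:p\in U_i\}$. A *code* is a nonempty set $\mathcal C$ of subsets of $[k]$, given as a list of binary strings. Following [16], the fields realize $\mathcal C$

- in the *sensor-dense* regime if $\mathcal C$ is the set of codewords of all points of $X$;
- in the *sensor-sparse* regime if $\mathcal C$ is the set of codewords of some finite set of points.

**Problem 1.2 (Reconstruction).** Given $\mathcal C$ and the edge lengths, decide whether $\mathcal C$ is realized on $X$ by convex (or connected) fields, and construct the fields if so.

On a tree, convex and connected mean the same thing. The circular case of [16] allows arbitrary arcs, so it concerns connected fields.

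### 1.3. Main Results

**Theorem 1.3 (Convex fields).** *For every fixed $H$, reconstruction with convex fields can be solved in polynomial time in both regimes. The rational edge lengths may be part of the input.*

**Theorem 1.4 (Connected fields).** *Fix $H$ and either regime. Reconstruction with connected fields can be solved in polynomial time if $\beta\le1$. Its decision version is NP-complete if $\beta\ge2$.*

| Fields (either regime) | $\beta\le 1$ | $\beta\ge2$ |
|---|---|---|
| Convex | polynomial | polynomial |
| Connected | polynomial | NP-complete |

For connected fields with $\beta\le1$ we also handle prescribed multiplicities (Theorem 5.2). Taking $H$ to be one loop gives polynomial algorithms for the set and multiset problems on the circle left unsolved in [16]. Our exponents are large, and we do not obtain the linear time asked for there.

The algorithms rest on one structural result, Theorem 3.1. Roughly, after a harmless rearrangement, the union of any two solutions has bounded carving width in the sense of [17]. A solution for all but one codeword therefore guides a dynamic program to a solution for all of them.

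The closest work outside neural coding concerns *$H$-graphs* [2], the intersection graphs of connected subsets of $X$. They can be recognized in polynomial time when $H$ is a fixed tree [8] or a cycle with one pendant edge [1]. Recognition is NP-complete when $H$ has two cycles [1], the same threshold as in Theorem 1.4. Our "valid layouts" are hypergraph *supports*, and path, cycle, tree and cactus supports can be found efficiently [4, 5]. These results are relatives of the sensor-sparse connected problem. They involve neither a metric nor the requirement that no further codeword appear.

Several of our tools are borrowed. Adding one element at a time is iterative compression [14]. Orienting small cuts by their light sides comes from the theory of tangles [15]. Dynamic programming over exponentially many tours appears in [7]. Hamiltonian cycles were used to prove hardness for multiple-interval representations in [18].

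## 2. Layouts

We first replace the sensor matrices of [16] by labelled graphs.

A *sensor set* is a finite set $V\supseteq V(H)$ whose elements are labelled by subsets of $[k]$. Labels may repeat. In expressions such as $i\in x$ or $x\subseteq y$, a sensor stands for its label. We write $n=|V|$ and $V_i=\{x\in V:i\in x\}$. For a graph $G$ on $V$, $\delta_G(A)$ is the set of edges with exactly one end in $A$.

**Definition 2.1.** A *layout* of $V$ is a subdivision $G$ of $H$ with vertex set $V$. The vertices of $H$ are its *marks*, and the subdivided edges are its *corridors*.

- An *interval* is the vertex set of a path containing no mark.
- An *island* of $A\subseteq V$ is a component of $G[A]$ containing no mark.
- $G$ is *valid* if each $G[V_i]$ is connected or empty.
- $G$ is *gapless* if it is valid and no $V\setminus V_i$ has an island.
- $G$ is *tame* if each $V_i$ and each $V\setminus V_i$ has at most one island.
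- An edge $xy$ is *harmonious* if $x\subseteq y$ or $y\subseteq x$. A layout is harmonious if all its edges are.

The *length* of $G$ is
$$L(G)=\sum_{xy\in E(G)}|x\triangle y|=\sum_i|\delta_G(V_i)|.$$
Its *cost* is the pair consisting of $L(G)$ and the number of inharmonious edges. Costs are compared lexicographically.

**Lemma 2.2.**

1. *In a valid layout, $V\setminus V_i$ has at most $\beta$ islands, and at most one on each corridor.*
2. *Gapless layouts are tame. If $\beta\le1$, all valid layouts are tame.*
3. *Deleting an unmarked sensor and joining its neighbors preserves validity and gaplessness.*

*Proof.* (1) Suppose there are $g\ge1$ islands, and delete them. This lowers the number of edges minus the number of vertices by $g$. Each remaining component contains a neighbor of an island, and these neighbors lie in the connected set $V_i$. So the remaining graph is connected, which gives $g\le\beta$. Two islands on one corridor would cut off the part of $V_i$ between them.

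Part (2) follows from (1) and the definitions.

(3) A path through the deleted sensor can use the new edge instead. An island of $V\setminus V_i$ exists exactly when bit $i$ has a subsequence $1,0,1$ along some corridor, and deletion creates no such subsequence. ∎

For geometric statements we cut every edge of $H$ into three equal parts, and call the new graph $H$ again. This changes neither $X$ nor $\beta$. Now $H$ is simple, and **every segment of an edge is the unique shortest path between its ends**. Indeed, any other simple path between them covers at least two thirds of the original edge.

A *placement* of a layout puts the sensors of each corridor, in order, at distinct points of the corresponding edge of $X$. It also chooses a closed segment, a *doorway*, strictly between each two adjacent sensors $x,y$. Points of that doorway receive the codeword $x\cap y$. Every other point receives the label of the sensor that it can reach without entering a doorway.

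This defines open fields, which are connected if the layout is valid. If the layout is harmonious, the codewords of points are exactly the labels.

Conversely, a layout *samples* given fields if there is a map $\pi:V\to X$ such that

- $\pi$ fixes the marks;
- $\pi$ maps each corridor weakly monotonically into its edge;
- each sensor $x$ is labelled by the codeword of $\pi(x)$.

A layout that samples connected fields is valid. A convex set meets each edge in a segment, so a layout that samples convex fields is gapless.

**Proposition 2.3.** *Fix a regime. From $\mathcal C$ one can compute in polynomial time a list of sensor sets with the following properties, where layouts are required to be harmonious in the dense regime.*

1. *Every placement of a layout of a listed set realizes $\mathcal C$.*
2. *If $\mathcal C$ is realized by connected (resp. convex) fields, then some layout of a listed set samples connected (resp. convex) fields.*

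*Proof.* **Dense regime.** Take $\mu=|V(H)|+(4k+1)|E(H)|$ sensors for each codeword, and list all ways of choosing the marks among them. Then (1) is clear.

For (2), a connected open set has at most two boundary points inside each edge. Put sensors at the marks, at all boundary points, and at one point of each remaining open segment. This uses at most $\mu$ sensors and detects every codeword. By openness, the codeword of an open segment contains those of its ends, so the layout is harmonious. Inserting copies of sensors next to the originals brings all multiplicities up to $\mu$.

**Sparse regime.** Take one unmarked sensor for each codeword, so that (1) holds. Label the marks, in all possible ways, by coordinatewise Boolean functions of at most $2|E(H)|$ codewords. There are polynomially many choices.

Given a realization, choose one point for each word of $\mathcal C$. Together with the marks, these points give a layout $G$ that samples the fields. We must show that the labels of the marks can be taken to have the listed form.

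Suppose first that we only need connected fields. Relabel each component of $G[V(H)]$ by the union of the labels of the unmarked sensors adjacent to it. If $V_i$ contains an unmarked sensor, it grows by connected pieces attached to it. Otherwise it becomes empty. The layout stays valid, so it samples the connected fields of any of its placements.

Now suppose the fields are convex. On each closed edge that contains chosen points, take the smallest segment containing them. Let $P$ be the union of these segments and $Y$ the set of their ends, so $|Y|\le2|E(H)|$. Put
$$N_i=\bigcap_{j:\;U_j\cap Y=U_i\cap Y}U_j,\qquad U_i'=N_i\cup(U_i\cap P).$$
The set $U_i'$ is open, because $P\setminus Y$ is open and $U_i\cap Y\subseteq N_i$. It contains the same chosen points as $U_i$.

It is also convex. A shortest path between two of its points lies in $U_i$, so its part in $P$ lies in $U_i'$. Each piece outside $P$ has both ends in the convex set $N_i$, and hence lies in $N_i$.

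Finally, whether a given mark lies in $U_i'$ depends only on $U_i\cap Y$. So the new labels of the marks have the listed form. ∎

## 3. Comparing Two Layouts

### 3.1. The Structure Theorem

In this subsection, $G$ and $G'$ are graphs on $V$ with a common set $M$ of at most $h$ marks. Each is a subdivision of some graph on $M$ with at most $h$ edges. The two underlying graphs may differ and may be disconnected. The terms of Definition 2.1 still apply. Put
$$f(A)=|\delta_G(A)|+|\delta_{G'}(A)|,\qquad c=2000h^3,\qquad K=14hc.$$

A *rearrangement* of $G'$ reorders the interior of each corridor subject to two conditions:

- for each $i$, the number of changes of bit $i$ along each corridor stays the same;
- the number of inharmonious edges does not increase.

A rearrangement does not increase cost. It preserves tameness, since the end bits and the number of changes determine the numbers of islands on a corridor.

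A *hierarchy* is a family of sets obtained by splitting $V$ into two nonempty parts, and continuing to split the parts until only singletons remain.

**Theorem 3.1.** *Let $G$ and $G'$ be tame. After a rearrangement of $G'$, there is a hierarchy in which every set $S$ satisfies $f(S)\le K$.*

*Proof.* We prove the following splitting step.

> If $|S|\ge2$ and $f(S)\le K$, then after a rearrangement that removes and adds only edges inside $S$, the set $S$ splits into two nonempty sets with $f\le K$.

Such a rearrangement does not change $f$ on sets that contain $S$ or are disjoint from it. The theorem follows by repeating the step, starting from $f(V)=0$.

The function $f$ is subadditive and invariant under complementation. Moreover,
$$f(\{x\})\le4h,\qquad f(M)\le4h,\qquad f(V_i)\le8h.$$
For the last bound, in each graph the components of $V_i$ containing marks contribute at most two edges per corridor, and the island contributes at most two more.

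If $f(S)\le K-4h$, split off any singleton. We may therefore assume $f(S)>13hc$.

For $Y\subseteq V$, let $\omega(Y)$ count the edges of $G$ and $G'$ from $S\cap Y$ to $V\setminus S$. Thus $\omega$ is additive and $\omega(V)=f(S)$. Let $d(Y)$ count the edges of $G$ and $G'$ between $S\cap Y$ and $S\setminus Y$. Since $f(S\cap Y)=\omega(Y)+d(Y)$, and likewise for $S\setminus Y$, it suffices to achieve
$$\min\{\omega(Y),\omega(V\setminus Y)\}\ge\max\{d(Y),1\}.\tag{1}$$

Call $A$ *light* if $\omega(A)<c$. We may assume that whenever $f(A)\le c$, either $A$ or its complement is light, since otherwise (1) holds for $Y=A$. Three light sets cannot cover $V$. Hence:
$$\text{if $A,B$ are light and $f(A\cup B)\le c$, then $A\cup B$ is light.}\tag{2}$$

Let $D_i$ be the light one of $V_i$ and $V\setminus V_i$, and put $m=\{i:D_i=V\setminus V_i\}$. Then $D_i$ is the set of sensors that differ from the word $m$ in bit $i$.

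**Claim.** *There is a light set $W\supseteq M$ with $f(W)\le c$, and a partition of $V\setminus W$ into light sets, called blocks, such that each block is an interval of both graphs and each $D_i$ meets at most one block.*

For $Z\supseteq M$, define $Z^+$ as follows. In either graph, an edge leaving $Z$ enters an end of a component of $V\setminus Z$, and this component is a path. For each such edge, add to $Z$ a set $D_i$ that contains the longest initial segment of the path.

At most $f(Z)$ sets are added, so $f(Z^+)\le9hf(Z)$. The same bound holds for the partial unions. By the choice of longest segments, every component of any $G[D_i]$ or $G'[D_i]$ that meets $Z$ lies in $Z^+$.

Put $W_1=M^+$ and $W_2=W_1^+$, so that $f(W_2)\le324h^3$. The set $M$ is light, as $\omega(M)\le4h$. Repeated use of (2) shows that $W_2$ is light.

Suppose $D_i\not\subseteq W_2$. In either graph, the components of $D_i$ containing marks lie in $W_1$. So $D_i$ has an island, which is unique by tameness. This island avoids $W_1$, since otherwise it would lie in $W_2$. Therefore $J_i=D_i\setminus W_1$ is the island of $D_i$ in *both* graphs. In particular, it is a light common interval.

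Starting from these sets $J_i$, repeatedly replace two intersecting sets by their union. Each union is a common interval, so it has $f\le4$ and is light by (2). We end with disjoint light common intervals.

Add to $W_2$ those that meet it, and call the result $W$. Each added interval not already inside $W_2$ contains an edge of $\delta_G(W_2)$, so there are at most $f(W_2)$ of these. Hence $f(W)\le5f(W_2)\le c$, and $W$ is light by (2).

The blocks are the remaining intervals, together with a singleton for each sensor not yet covered. Each $D_i$ lies in $W_2$ or in $W_1\cup J_i$. This proves the Claim.

**Exchanges.** Orient the corridors of $G'$. Call an edge $x\to y$ of $G'$ *free* if $x,y\in S$ and they lie in different blocks. No $D_i$ contains both ends of a free edge. Consequently $x\cap y\subseteq m\subseteq x\cup y$, and the number of changes of bit $i$ on the edge is
$$\mathbf 1[x\in D_i]+\mathbf 1[y\in D_i].\tag{3}$$

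Color each free edge by its corridor and by the first of the following conditions that it satisfies:
$$x\subseteq m\subseteq y,\qquad x\supseteq m\supseteq y,\qquad xy\text{ is inharmonious}.$$
One of them always holds, and there are at most $3h$ colors.

Let $x_1\to y_1$, $x_2\to y_2$, $x_3\to y_3$ be edges of one color, in corridor order. An *exchange* replaces them by
$$x_1\to y_2,\qquad x_3\to y_1,\qquad x_2\to y_3,$$
and gives the new edges the same color. This swaps the stretches $y_1\cdots x_2$ and $y_2\cdots x_3$ of the corridor.

No block is cut, so the blocks remain intervals and the new edges are free. By (3), the numbers of bit changes are preserved. Each of the first two color conditions passes to the new edges, so the number of inharmonious edges never exceeds its initial value. Any sequence of exchanges is thus a rearrangement inside $S$. It changes neither $\omega$ nor $f(W)$.

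**Choosing $Y$.** We use the Hobby–Rice theorem [10]: given $q$ integrable real functions on a segment, one can cut the segment at no more than $q$ points and divide the pieces into two classes, so that each function has the same integral over both classes.

List the blocks as $B_1,\dots,B_r$ in their order along the corridors of $G$, one corridor after another. Define step functions on $[0,r]$ by their values on $(j-1,j)$. The first has value $\omega(B_j)$. There is one more for each color. Its value is the number of edges of that color leaving $B_j$ minus the number entering $B_j$. This value lies in $\{-1,0,1\}$, and the total integral is $0$.

Apply the theorem with $q=4h$. Let $Y$ be the union of the blocks whose unit segments are uncut and in the first class. At most $q$ blocks are cut, and $\omega(V\setminus W)>12hc$. Hence
$$\min\{\omega(Y),\omega(V\setminus Y)\}\ge6hc-qc\ge2c.$$
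For each color, the numbers of edges leaving and entering $Y$ differ by at most $q$. Exchanges preserve this difference, because they preserve the tails and the heads of each color.

Suppose some color has at least three edges crossing between $Y$ and its complement, not all in the same direction. Choose three such edges with mixed directions and exchange them. A new edge $x_s\to y_t$ crosses exactly when the old edges $s$ and $t$ crossed in the same direction. So just one of the three new edges crosses. Repeating this leaves at most $q$ crossing edges of each color.

Every edge counted by $d(Y)$ has an end in $W$, is a free edge, or is an edge of $G$ between consecutive blocks of the list. There are at most $2q$ of the last kind. Thus
$$d(Y)\le c+3hq+2q\le2c,$$
and (1) holds. ∎

### 3.2. The Search Algorithm

We return to layouts of $H$. A *restriction* assigns to each unmarked sensor a set of corridors on which it is allowed to lie.

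**Proposition 3.2.** *Suppose we are given a restriction and a tame layout $G$, either of $V$ or of $V\setminus\{v\}$ for an unmarked sensor $v$. There is a polynomial-time algorithm with the following property. If a tame layout $G'$ of $V$ obeys the restriction, then the algorithm returns a layout of $V$ that obeys it and has cost at most that of $G'$.*

The returned layout need not be tame.

*Proof.* Put $h=|V(H)|+|E(H)|+1$. If $v$ is missing from $G$, add it as an isolated vertex. For the purpose of applying Theorem 3.1, regard it as an extra mark of both graphs. Both remain tame.

Call $S\subseteq V$ *admissible* if $|\delta_G(S)|\le K$. A set is determined by its boundary edges and the marks it contains, so the admissible sets can be listed in time $n^{O(K)}$. Rearrangements respect the restriction. By Theorem 3.1, we may assume that there is a hierarchy of admissible sets $S$, each with $|\delta_{G'}(S)|\le K$.

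We encode layouts by local conditions. Orient the edges of $H$. A *link* is a tuple $(e,j,x,y)$ with $1\le j\le n$, meaning that step $j$ of corridor $e$ goes from $x$ to $y$. We require the following of a set of links.

- An unmarked sensor $x$ has exactly one incoming and one outgoing link. They have the forms $(e,j,\cdot,x)$ and $(e,j+1,x,\cdot)$, with $e$ allowed for $x$.
- A vertex $u$ of $H$ has one outgoing link $(e,1,u,\cdot)$ for each edge $e$ with tail $u$, one incoming link $(e,\cdot,\cdot,u)$ for each edge $e$ with head $u$, and no others.

The step numbers exclude cycles of unmarked sensors. So these sets of links are exactly the layouts that obey the restriction.

A *state* is a pair $(S,\Lambda)$, where $S$ is admissible and $\Lambda$ is a set of at most $K$ links with exactly one end in $S$. For each state we store the cheapest set of links found that touch $S$, satisfy the conditions at all sensors of $S$, and cross its boundary exactly in $\Lambda$.

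Singletons are handled by enumeration. For larger $S$, try all pairs of states $(S_1,\Lambda_1)$, $(S_2,\Lambda_2)$ with $S=S_1\sqcup S_2$ that agree on the links between $S_1$ and $S_2$, and unite their stored sets.

There are $n^{O(K)}$ states, and cost is additive over links. By induction along the hierarchy, each state induced by $G'$ stores a set no more costly than the corresponding links of $G'$. Return the set stored at $(V,\emptyset)$. ∎

## 4. The Reconstruction Problem for Convex Fields

We first find gapless layouts, and then take the metric into account.

**Lemma 4.1.** *If $V$ has a gapless layout, then its gapless layouts are exactly its layouts of minimum length. In polynomial time one can find a gapless layout or decide that there is none.*

*Proof.* Let $F$ be any layout. Fix $i$ with $V_i\ne\emptyset$, and put $A=V_i\cap V(H)$.

If $A=\emptyset$, then $|\delta_F(V_i)|\ge2$, with equality exactly when $V_i$ is an interval.

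If $A\neq\emptyset$, then $|\delta_F(V_i)|\ge|\delta_H(A)|$, with equality exactly when neither $V_i$ nor its complement has an island. In that case $F[V_i]$ is connected if and only if $H[A]$ is, a condition that does not depend on $F$.

A gapless layout attains all these bounds. If one exists, then every layout attaining them is gapless. This proves the first statement.

For the second, begin with the marks alone and add the other sensors one at a time. At each step apply Proposition 3.2 to the previous layout, with no restriction. If the current set has a gapless layout, the output has minimum length and is gapless. If at some stage we do not have a gapless layout, then $V$ has none, by Lemma 2.2(3). ∎

Let $A\subseteq V(H)$ be nonempty, with $H[A]$ connected. A set has *core* $A$ if it consists of $H[A]$ and an initial segment $[0,t_e)$, with $0<t_e\le\ell_e$, of each edge $e\in\delta_H(A)$. Every open convex set containing a mark has this form. So does every field containing a mark in a placement of a gapless layout. The remaining fields of such a placement are empty or segments of edges, and are convex.

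**Lemma 4.2.** *A set $U$ with core $A$ is convex if and only if*
$$2t_e+2t_{e'}+\operatorname{dist}_{H[A]}(u,u')\le\ell(Q)\tag{4}$$
*for every path or cycle $Q$ of $H$ that leaves $u\in A$ along $e\in\delta_H(A)$, returns to $u'\in A$ along a different edge $e'\in\delta_H(A)$, and has no other vertex in $A$.*

*Proof.* Take the points of $U$ at a small distance $\varepsilon$ from the outer ends of its segments on $e$ and $e'$. Their distance within $U$ is
$$t_e+t_{e'}+\operatorname{dist}_{H[A]}(u,u')-2\varepsilon.$$
The part of $Q$ between them has length $\ell(Q)-t_e-t_{e'}+2\varepsilon$. If $U$ is convex, the first number is at most the second. Letting $\varepsilon\to0$ gives (4).

Conversely, a simple path between points of $U$ that leaves $U$ contains such a part of some $Q$. By (4), the route inside $U$ is strictly shorter. So no shortest path between points of $U$ leaves $U$. ∎

This has two consequences. First, decreasing the numbers $t_e$ preserves convexity. Second, we can test in polynomial time whether a gapless layout has a placement with convex fields, and find one. The unknowns are the ends of the doorways. They must increase strictly along each edge and satisfy the linear inequalities (4), so linear programming applies.

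There may be exponentially many gapless layouts. It remains to show that testing polynomially many is enough.

*Proof of Theorem 1.3.* Let $e=uv$ be an edge of $H$. A sensor *straddles* $e$ if its label meets both $u\setminus v$ and $v\setminus u$. For each $e$, choose one of the following rules:

- no sensor straddling $e$ may lie on corridor $e$; or
- for a chosen pair $i_e,j_e\in[k]$, a sensor straddling $e$ may lie on corridor $e$ only if it contains both $i_e$ and $j_e$.

This gives at most $(k^2+1)^{|E(H)|}$ restrictions.

The algorithm goes through the sensor sets of Proposition 2.3 and finds a gapless layout of each, if possible. From that layout it runs Proposition 3.2 with each restriction. Whenever the output is gapless, and harmonious in the dense regime, it tests for a placement with convex fields. Any placement found realizes $\mathcal C$.

Conversely, suppose $\mathcal C$ has a convex realization. Some listed set has a layout $G'$, harmonious in the dense regime, that samples convex fields $U_i$ through a map $\pi$. This layout is gapless. Identify $e=uv$ with $[0,\ell_e]$, and write
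$$U_i\cap e=[0,a_i)\quad(i\in u\setminus v),\qquad U_j\cap e=(b_j,\ell_e]\quad(j\in v\setminus u).$$
Here $a_i>0$ and $b_j<\ell_e$.

If no sensor on corridor $e$ of $G'$ straddles $e$, choose the first rule. Otherwise choose the second, with $i_e$ maximizing $a_i$ and $j_e$ minimizing $b_j$. In this case $U_{i_e}\cap U_{j_e}$ is convex, meets $e$, and contains neither $u$ nor $v$. Hence
$$U_{i_e}\cap U_{j_e}\subseteq e.\tag{5}$$

The layout $G'$ obeys this restriction. So the corresponding output $F$ costs no more than $G'$. By Lemma 4.1, $F$ is gapless and has the same length as $G'$. It is therefore harmonious if $G'$ is.

We construct a convex placement of $F$, one edge $e=uv$ at a time. Write the doorway ends on $e$ as
$$0<\gamma_1<\gamma_2<\dots<\gamma_{2r}<\ell_e.$$
For $i\in u\setminus v$, the new field stops at the left end of a doorway, and we require that end to be at most $a_i$. For $j\in v\setminus u$, the new field starts at the right end of a doorway, and we require that end to be at least $b_j$. No $\gamma_s$ receives both kinds of bound.

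Suppose the lower bound $b_j$ is imposed on an earlier term than the upper bound $a_i$. Then some sensor $x$ on corridor $e$ of $F$ contains both $i$ and $j$. It straddles $e$, so the second rule is in force and $x$ contains $i_e$ and $j_e$. By (5), $\pi(x)\in e$. Since $\pi(x)\in U_i\cap U_j$, we get $b_j<a_i$.

Now let $\gamma_s$ be $s\varepsilon$ plus the largest lower bound imposed on $\gamma_1,\dots,\gamma_s$, taking $0$ if there is none. For small $\varepsilon>0$, all the requirements hold.

Each new field that contains a mark has the same core as the old field and is contained in it. It is convex by Lemma 4.2. The other new fields are convex as well. Thus the test succeeds on $F$. ∎

## 5. The Reconstruction Problem for Connected Fields

By Proposition 2.3, it suffices to decide whether a sensor set has a valid layout, or a valid harmonious one. In particular, both problems are in NP.

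### 5.1. At Most One Cycle

Suppose $\beta\le1$. For a layout $F$, let $w(F)$ be the intersection of the labels on its cycle, or $\emptyset$ if $\beta=0$. The number of components of $F[V_i]$ is its number of vertices, minus its number of edges, plus $\mathbf 1[i\in w(F)]$. Counting edges by degrees gives
$$\sum_i\#\{\text{components of }F[V_i]\}=\frac{L(F)}2+|w(F)|-\frac12\sum_{u\in V(H)}(\deg u-2)\,|u|.\tag{6}$$

Proposition 3.2 controls $L(F)$. We control $w(F)$ by forcing suitable sensors onto the cycle. For a set $T$ of sensors, write $\bigcap T$ for the intersection of their labels.

**Lemma 5.1.** *Let $\beta=1$ and $h=|V(H)|+|E(H)|+1$. Let $G$ and $G'$ be valid layouts of $V\setminus\{v\}$ and $V$, whose cycles have vertex sets $O$ and $O'$. There are $T,R_0\subseteq V$, each of size at most $3h$, such that*
$$R=R_0\cup\{x\in O:x\not\supseteq\textstyle\bigcap T\}$$
*satisfies $R\subseteq O'$ and $\bigcap R=w(G')$.*

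*Proof.* Let $M_0\subseteq O\cap O'$ be the set of marks on the cycle. Validity gives the following monotonicity in both layouts: if $i\in\bigcap M_0$ and a sensor contains $i$, then so does every sensor on its path to the cycle.

Let $T$ consist of $M_0$ and, on each corridor of $G'$ off the cycle, the sensor of $O\setminus O'$ farthest from the cycle, if there is one. By monotonicity, every sensor of $O\setminus O'$ contains $\bigcap T$.

Let $R_0$ consist of

- $M_0$, and $v$ if $v\in O'$;
- on each corridor of $G$ off the cycle, the sensor of $O'$ farthest from the cycle, if there is one;
- for each $t\in T\setminus M_0$, the first sensor of $O\cap O'$ met in each direction from $t$ along the cycle of $G$.

Then $R\subseteq O'$. Suppose that $i\in\bigcap R$ but some $x\in O'$ lacks $i$. We have $i\in\bigcap M_0$ and $x\neq v$.

If $x\notin O$, then by monotonicity the member of $R_0$ chosen on its corridor of $G$ lacks $i$, a contradiction.

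So $x\in O$. Since $x\notin R$, it contains $\bigcap T$. Hence some $t\in T\setminus M_0$ lacks $i$. By validity, the sensors of $O$ lacking $i$ form an arc of the cycle of $G$. This arc contains $t$ and $x$, so it contains one of the members of $R_0$ chosen for $t$. This is again a contradiction. ∎

**Theorem 5.2.** *Fix $H$ with $\beta\le1$. Given a multiset of words, one can decide in polynomial time whether it is the multiset of labels of a valid layout. If it is, one can find such a layout with the fewest inharmonious edges.*

Here the multiset is listed with its repetitions.

*Proof.* Try all choices of marks. Start from the marks alone and add sensors one at a time. By Lemma 2.2(3), we may abandon the choice as soon as the current set has no valid layout.

Suppose we have a valid layout $G$ of $V\setminus\{v\}$. It is tame. If $\beta=1$, go through all choices of $T$ and $R_0$ of size at most $3h$. For each, run Proposition 3.2 with the unmarked sensors of $R$ restricted to the cycle. If $\beta=0$, run it with no restriction. Keep a valid output with the fewest inharmonious edges.

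To see that this works, let $G'$ be a valid layout of $V$ with the fewest inharmonious edges. It is tame. For the choice given by Lemma 5.1, or for the only choice if $\beta=0$, the output $F$ satisfies
$$L(F)\le L(G'),\qquad w(F)\subseteq w(G').$$
The left side of (6) is always at least the number of nonempty $V_i$, with equality exactly for valid layouts. Hence $F$ is valid and $L(F)=L(G')$. Since $F$ costs no more than $G'$, it has no more inharmonious edges. ∎

This proves the first half of Theorem 1.4. When $H$ is one loop, valid harmonious layouts are precisely the HCCO matrices of [16].

### 5.2. Two or More Cycles

Péroche [13] proved that it is NP-complete to decide whether the edges of a 4-regular graph can be partitioned into two Hamiltonian cycles. The next proposition therefore completes the proof of Theorem 1.4 in both regimes.

**Proposition 5.3.** *Fix $H$ with $\beta\ge2$. From a loopless 4-regular graph $\Gamma$ one can construct in polynomial time a code $\mathcal C$ such that the following are equivalent.*

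1. *$\Gamma$ decomposes into two Hamiltonian cycles.*
2. *$\mathcal C$ has a sensor-dense realization by connected fields.*
3. *$\mathcal C$ has a sensor-sparse realization by connected fields.*

*Proof.* Fix a vertex $z$ of $\Gamma$, and take $2|E(H)|+1$ disjoint copies of $\Gamma$. Each copy has the following neurons:

- one for each vertex $a\ne z$;
- one for each edge $e$;
- $\beta-2$ separate pairs $(p,q)$ for each vertex $a\neq z$.

Let $o$ be the set of all vertex neurons of all copies. We write $+$ and $-$ for adding and removing a neuron. The code consists of $o$ and the following words for each copy:
$$o-a,\qquad o+e,\qquad o+e-a\quad(a\neq z\text{ an end of }e),$$
and, for each pair $(p,q)$ belonging to $a$,
$$o+p,\qquad o+p+q,\qquad o+p+q-a,\qquad o+q.$$

**(1) implies (2).** Label all marks $o$, and leave a spanning tree of $H$ unsubdivided. There are $\beta$ other edges. A Hamiltonian cycle $z,e_0,a_1,e_1,\dots,a_s,e_s,z$ gives the sequence
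$$o,\ \ o+e_0,\ \ o+e_0-a_1,\ \ o-a_1,\ \ o+e_1-a_1,\ \ o+e_1,\ \ \dots,\ \ o+e_s,\ \ o.$$
On the first non-tree edge, concatenate these sequences for the first cycle of every copy. Use the second non-tree edge for the second cycles.

Each of the remaining $\beta-2$ edges receives one pair $(p,q)$ of every vertex neuron $a$, in the form
$$o,\ \ o+p,\ \ o+p+q,\ \ o+p+q-a,\ \ o+p+q,\ \ o+q,\ \ o.$$

The layout is harmonious, and its set of labels is $\mathcal C$. Each neuron $e$, $p$ or $q$ occupies an interval. Each vertex neuron misses exactly one interval on each non-tree corridor, and nothing else. So the layout is valid.

**(2) implies (3).** Choose one point for each codeword.

**(3) implies (1).** There is a valid layout with one unmarked sensor for each word of $\mathcal C$, and with some labels on the marks. At most $2|E(H)|$ unmarked sensors are adjacent to marks. So we can fix a copy of $\Gamma$ none of whose words is adjacent to a mark.

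For the neurons $e,p,q$ of this copy, the connected sets $V_e,V_p,V_q$ contain no mark, and are therefore intervals. For a vertex $a\neq z$, the maximal runs of unmarked sensors lacking $a$ are islands of $V\setminus V_a$. Call them the *gaps* of $a$. By Lemma 2.2(1), there are at most $\beta$ of them, and they lie on distinct corridors.

Let $(p,q)$ belong to $a$. Since $V_p$ and $V_q$ are intervals, the four words of the pair are consecutive, with $o+p$ and $o+q$ at the ends. Thus $o+p+q-a$ is a gap by itself. This accounts for $\beta-2$ gaps of $a$.

At most two gaps remain for $o-a$ and the four words $o+e-a$. Each word $o+e-a$ has a neighbor in $V_e$, and that neighbor contains $a$. So each of the four words is at an end of its gap. There must be exactly two remaining gaps, each with two of these words as its ends.

This divides the four edges at each $a\ne z$ into two pairs. Following the pairs partitions $E(\Gamma)$ into two trails from $z$ to $z$, and possibly some closed trails avoiding $z$. The intervals $V_e$ of one trail all lie on a single corridor.

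There is no closed trail avoiding $z$. If there were, take its leftmost interval $V_e$, where $e=aa'$. Both edges paired with $e$ would have their intervals to the right of $V_e$. Then $o+e-a$ and $o+e-a'$ would both be the rightmost sensor of $V_e$, which is impossible.

The two pairs at each $a\ne z$ come from gaps on different corridors, so they belong to different trails. Each of the two trails therefore visits every $a\neq z$ exactly once. They are the required Hamiltonian cycles. ∎

## 6. Conclusion

Convex codes can be reconstructed in polynomial time on every fixed shape of maze, whatever its rational edge lengths. For connected fields the same holds up to one cycle and, unless P = NP, no further. The proofs locate the difference. With two cycles, a connected field can have gaps in two corridors at once, and convexity rules this out.

### 6.1. Open Problems

- Our exponents are of order $(|V(H)|+|E(H)|)^4$. Can they be made independent of $H$?
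- Do the tractable cases have explicit rejection criteria, like the bipartiteness test for the sensor-sparse line discussed in [16]?
- Given a code and no maze, how hard is it to find the least $\beta$ for which the code is convex on some maze?
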